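# A direct proof of strong convergence for a viscosity forward-backward splitting method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Sitthithakerngkiet, Promluang, Thounthong and Kumam on a viscosity forward-backward method in uniformly convex and 2-uniformly smooth Banach spaces. The method finds a fixed point of a nonexpansive mapping that is also a zero of the sum of an m-accretive and an inverse strongly accretive operator. We keep their conditions on the parameters and errors, and we do not need weak sequential continuity of the duality mapping. The limit is obtained as the minimizer of a weighted mean square distance to the iterates. No implicit approximating path, demiclosedness principle or subsequence argument is used, and the sunny nonexpansive retraction onto the solution set is constructed as a by-product.

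*Keywords:* Forward-backward splitting, viscosity approximation, accretive operators, asymptotic center, weighted means.

*2010 MSC:* 47H06, 47H09, 47J25.

## 1. Introduction

Variational inequalities, equilibrium problems and convex minimization problems can all be written as inclusions $0\in Ax+Bx$. For $B=0$, the classical method of solution is the proximal point algorithm of Martinet [10] and Rockafellar [13], which iterates the resolvents $J_r=(I+rA)^{-1}$. The forward-backward method replaces $J_r$ by $J_r(I-rB)$. In general these methods converge only weakly. One way to obtain strong convergence is to mix in a contraction $f$, as in the viscosity method of Moudafi [11].

In 2012, López et al. [8] studied forward-backward methods with errors for accretive operators in Banach spaces. In 2014, Cho, Qin and Wang [6] treated a viscosity version with an additional fixed point constraint in Hilbert spaces. In 2017, Sitthithakerngkiet et al. [15] considered the scheme

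$$
\begin{cases}
y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\\
x_{n+1}=\beta_nx_n+(1-\beta_n)SJ_{r_n}(y_n-r_nBy_n+e_n),\qquad n\geqslant0,
\end{cases}\tag{1.1}
$$

where $S$ is nonexpansive. Their main result [15, Theorem 3.2] asserts strong convergence to a point of

$$\Omega:=\operatorname{Fix}(S)\cap(A+B)^{-1}(0)$$

in uniformly convex and 2-uniformly smooth spaces with a weakly sequentially continuous duality mapping $j$.

The usual proof of such a theorem has three parts.

1. A candidate limit $p$ is supplied in advance. It comes from the convergence of the implicit path $z_t=tu+(1-t)Tz_t$, due to Reich [12] and Takahashi and Ueda [20], or from the sunny nonexpansive retraction that this path defines.
2. The residuals are shown to tend to zero, either along the whole sequence by Suzuki's lemma [16], or along special indices by Maingé's lemma [9].
3. The path, or demiclosedness and weak continuity of $j$, gives $\limsup\langle f(p)-p,j(x_n-p)\rangle\leqslant0$ along those indices. A recursion lemma then yields convergence.

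The argument in [15] follows this plan with Suzuki's lemma, as does the earlier work of Suzuki [17] on Halpern's iteration. The most economical version known to us is that of Aoyama and Toyoda [2], which extends a result of Saejung [14]. It treats a closely related scheme in a larger class of spaces and does not need weak continuity of $j$. It uses the path theorem, a limsup lemma and Maingé's lemma, followed by the comparison technique of [18] to pass from a constant anchor to a contraction.

The purpose of this paper is to replace these three parts by one inequality for weighted means $M_n$ of the iterates. We take $p$ to be a minimizer of

$$\varphi(x)=\limsup_{n\to\infty}M_n\big[\|x_i-x\|^2\big].$$

The inequality shows that the residuals vanish in the mean, which is enough to put $p$ in $\Omega$. It also shows that moving $p$ towards $f(p)$ would decrease $\varphi$ unless $\varphi(p)=0$. Finally, it turns $\varphi(p)=0$ into $x_n\to p$.

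The point $p$ is a weighted form of Edelstein's asymptotic center [7]. The idea of minimizing a mean square distance and differentiating at the minimizer comes from proofs of the path theorem [5, 12, 20]. What we add is a choice of means for which this idea applies directly to the explicit iteration. Apart from textbook facts, we quote only two norm inequalities of Xu [21] in the proof.

## 2. Preliminaries

Throughout, $E$ is a real uniformly convex and 2-uniformly smooth Banach space, and $C\subseteq E$ is nonempty, closed and convex. The space $E$ is reflexive and strictly convex. Its normalized duality mapping $j:E\to E^*$ is determined by $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$, and is single-valued, odd and continuous.

We use the following terminology.

1. A mapping is a *$k$-contraction* if it is $k$-Lipschitz, where $0<k<1$. It is *nonexpansive* if it is 1-Lipschitz.
2. An operator $A:D(A)\to2^E$ is *accretive* if $\langle u-v,j(x-y)\rangle\geqslant0$ whenever $u\in Ax$ and $v\in Ay$. It is *m-accretive* if, in addition, $I+sA$ is onto for some, equivalently every, $s>0$. In that case $J_s=(I+sA)^{-1}:E\to D(A)$ is single-valued and nonexpansive.
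3. An operator $B:C\to E$ is *$\alpha$-inverse strongly accretive*, where $\alpha>0$, if $\langle Bx-By,j(x-y)\rangle\geqslant\alpha\|Bx-By\|^2$ for all $x,y\in C$.
4. A retraction $Q$ is *sunny* if $Q(Qu+t(u-Qu))=Qu$ whenever $t\geqslant0$ and the left side is defined.

**Lemma 2.1** (Xu [21]). *There is a constant $K>0$, the 2-uniformly smooth constant of $E$, such that*

$$\|x+y\|^2\leqslant\|x\|^2+2\langle y,j(x)\rangle+2K^2\|y\|^2,\qquad x,y\in E.\tag{2.1}$$

*For each bounded set $D\subset E$ there is a strictly increasing function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that*

$$\|tx+(1-t)y\|^2\leqslant t\|x\|^2+(1-t)\|y\|^2-t(1-t)g(\|x-y\|),\qquad x,y\in D,\ t\in[0,1].\tag{2.2}$$

Next, let $\theta_n\in(0,1)$ satisfy $\sum\theta_n=\infty$. Put $\pi_{i,n}=\prod_{l=i}^{n-1}(1-\theta_l)$, with $\pi_{n,n}=1$, so that $\pi_{i,n}\to0$ as $n\to\infty$ for each $i$. For a real sequence $\{b_i\}$ define

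$$M_n[b_i]=\sum_{i=0}^{n-1}\theta_i\pi_{i+1,n}\,b_i .$$

Inside the brackets, $i$ is always the summation index. The weights are positive, each of them tends to $0$, and their sum is $1-\pi_{0,n}$, which tends to $1$. Hence $M_n$ is linear and monotone, changing finitely many $b_i$ changes it by $o(1)$, and $M_n[b_i]\to b$ whenever $b_i\to b$.

The next lemma is the familiar recursion lemma (cf. [22]), stopped before the limit is taken.

**Lemma 2.2.** *If $a_{n+1}\leqslant(1-\theta_n)a_n+\theta_nb_n+c_n$ for all $n$, where $c_n\geqslant0$ and $\sum c_n<\infty$, then $a_n\leqslant M_n[b_i]+o(1)$.*

*Proof.* By induction, $a_n\leqslant\pi_{0,n}a_0+M_n[b_i]+\sum_{i<n}\pi_{i+1,n}c_i$. The first term tends to $0$, and so does the last, by dominated convergence. $\square$

## 3. Main results

In this section, $A$ is m-accretive with $D(A)\subseteq C$, the operator $B:C\to E$ is $\alpha$-inverse strongly accretive, and $S:C\to C$ is nonexpansive. We assume that $\Omega\neq\emptyset$, and write $T_s=J_s(I-sB):C\to C$.

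We begin with some elementary properties of $T_s$. They are of a standard kind (cf. [1, 4, 8]).

**Lemma 3.1.** *Let $0<s<\alpha/K^2$. Then:*

(i) *$I-sB$ and $T_s$ are nonexpansive, and $\operatorname{Fix}(T_s)=(A+B)^{-1}(0)$;*

(ii) *$\|T_tx-T_sx\|\leqslant|1-t/s|\,\|x-T_sx\|$ for all $x\in C$ and $t>0$;*

(iii) *$\operatorname{Fix}(ST_s)=\Omega$, and $\Omega$ is also the fixed point set of a nonexpansive mapping $V:E\to E$.*

*Proof.* (i) By (2.1),

$$\|(I-sB)x-(I-sB)y\|^2\leqslant\|x-y\|^2-2s(\alpha-K^2s)\|Bx-By\|^2.\tag{3.1}$$

Moreover, $T_sx=x$ means that $x-sBx\in x+sAx$.

(ii) Put $w=T_sx$ and $v=(x-w)/s-Bx$. Then $v\in Aw$, so $w=J_t(w+tv)$. Thus

$$\|T_tx-w\|\leqslant\|x-tBx-w-tv\|=|1-t/s|\,\|x-w\|.$$

(iii) Fix $q\in\Omega$ and put $Rx=J_s(x-sBq)$. The mapping $R:E\to C$ is nonexpansive and fixes $q$. We claim that

$$\|Rx-q\|=\|x-q\|\ \Longrightarrow\ Rx=x.\tag{3.2}$$

Indeed, for $w=Rx$ we have $(x-w)/s-Bq\in Aw$ and $-Bq\in Aq$, so $\langle x-w,j(w-q)\rangle\geqslant0$. Hence $\|\frac{x+w}2-q\|\geqslant\|w-q\|$, and (3.2) follows from strict convexity.

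Clearly $\Omega\subseteq\operatorname{Fix}(ST_s)$. Conversely, if $x=ST_sx$, then

$$\|x-q\|\leqslant\|T_sx-q\|\leqslant\|(I-sB)x-(I-sB)q\|\leqslant\|x-q\|.$$

By (3.1), $Bx=Bq$, so $T_sx=Rx$. By (3.2), $T_sx=Rx=x$, and therefore $x\in\Omega$.

This argument also shows that $R$ fixes every point of $\Omega$, and hence so does $V=ST_sR$. If $Vx=x$, then $\|x-q\|\leqslant\|Rx-q\|\leqslant\|x-q\|$. So $Rx=x$ by (3.2), and $x\in\operatorname{Fix}(ST_s)=\Omega$. $\square$

**Theorem 3.2.** *Let $E$ be a uniformly convex and 2-uniformly smooth Banach space, and let $C,A,B,S$ be as above, with $\Omega\ne\emptyset$. Let $f:C\to C$ be a $k$-contraction. Suppose that $\alpha_n,\beta_n\in(0,1)$, $r_n\in(0,\alpha/K^2)$ and $e_n\in E$ satisfy*

(a) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(b) *$0<\liminf\beta_n\leqslant\limsup\beta_n<1$;*

(c) *$r_n\to r\in(0,\alpha/K^2)$;*

(d) *$\sum\|e_n\|<\infty$.*

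*Then, for every $x_0\in C$, the sequence (1.1) converges strongly to a point $\bar x\in\Omega$. There is a unique sunny nonexpansive retraction $Q_\Omega$ from $E$ onto $\Omega$, and $\bar x=Q_\Omega f(\bar x)$.*

*Proof.* Put

$$U=ST_r,\qquad z_n=SJ_{r_n}(y_n-r_nBy_n+e_n),\qquad\kappa=1-k,\qquad\theta_n=\kappa\alpha_n(1-\beta_n).$$

Then $\sum\theta_n=\infty$. Let $M_n$ be the means associated with $\{\theta_n\}$.

**Step 1. The basic inequality.** Let $q\in\Omega$. By Lemma 3.1(i), $\|z_n-q\|\leqslant\|y_n-q\|+\|e_n\|$, and so

$$\|x_{n+1}-q\|\leqslant(1-\theta_n)\|x_n-q\|+\theta_n\frac{\|f(q)-q\|}{\kappa}+\|e_n\|.$$

By Lemma 2.2, $\{x_n\}$ is bounded. Hence so are $\{f(x_n)\}$, $\{y_n\}$ and $\{z_n\}$.

Take $g$ as in (2.2) for a bounded set containing all $x_n-q$ and $z_n-q$, and put

$$a_n=\|x_n-q\|^2,\qquad v_n=\langle f(x_n)-x_n,j(x_n-q)\rangle,\qquad\gamma_n=\frac{\beta_n}{\alpha_n}\,g(\|x_n-z_n\|).$$

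Since $y_n-q=(x_n-q)+\alpha_n(f(x_n)-x_n)$, inequality (2.1) and boundedness give a constant $L$ such that

$$\|z_n-q\|^2\leqslant a_n+2\alpha_nv_n+L\alpha_n^2+L\|e_n\|.$$

Applying (2.2) to $x_{n+1}-q=\beta_n(x_n-q)+(1-\beta_n)(z_n-q)$, we get

$$a_{n+1}\leqslant a_n+\alpha_n(1-\beta_n)(2v_n-\gamma_n+L\alpha_n)+L\|e_n\|.$$

After multiplication by $\kappa$, this reads

$$\kappa a_{n+1}\leqslant(1-\theta_n)\kappa a_n+\theta_n(\kappa a_n+2v_n-\gamma_n+L\alpha_n)+\kappa L\|e_n\|.$$

Since $M_n[\alpha_i]\to0$, Lemma 2.2 yields

$$\boxed{\ \kappa a_n+M_n[\gamma_i]\leqslant\kappa M_n[a_i]+2M_n[v_i]+o(1).\ }\tag{3.3}$$

**Step 2. The residuals vanish in the mean.** Fix any $q\in\Omega$. The right side of (3.3) is bounded, so $\Gamma:=\sup_nM_n[\gamma_i]<\infty$. Given $\epsilon>0$, we have

$$\|x_i-z_i\|\leqslant\epsilon+\epsilon\gamma_i\qquad\text{for all large }i.$$

Indeed, the left side is bounded, and if it exceeds $\epsilon$ then $\gamma_i\geqslant g(\epsilon)\beta_i/\alpha_i$, where $\beta_i/\alpha_i\to\infty$. Thus $\limsup_nM_n[\|x_i-z_i\|]\leqslant\epsilon(1+\Gamma)$ for every $\epsilon>0$. Also, by Lemma 3.1(i) and (ii),

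$$\|z_i-Ux_i\|\leqslant\|e_i\|+\|y_i-x_i\|+|1-r_i/r|\,\|x_i-T_rx_i\|\to0.$$

Therefore

$$M_n[\|x_i-Ux_i\|]\to0.\tag{3.4}$$

**Step 3. The choice of the limit.** The function

$$\varphi(x)=\limsup_{n\to\infty}M_n[\|x_i-x\|^2]$$

is convex and Lipschitz on bounded sets, and it tends to $\infty$ as $\|x\|\to\infty$. Since $E$ is reflexive, $\varphi$ attains its minimum over $C$ at some point $p$.

We have $\|x_i-Up\|\leqslant\|x_i-p\|+\|x_i-Ux_i\|$, and all these terms are bounded. Squaring and using (3.4), we obtain $\varphi(Up)\leqslant\varphi(p)$. Now (2.2), with a function $\tilde g$ for a bounded set containing all $x_i-p$ and $x_i-Up$, gives

$$\varphi(p)\leqslant\varphi\Big(\frac{p+Up}2\Big)\leqslant\varphi(p)-\frac14\tilde g(\|p-Up\|).$$

So $Up=p$, and $p\in\Omega$ by Lemma 3.1(iii).

**Step 4. Strong convergence.** Take $q=p$ in Step 1, and put $h=f(p)-p$ and $b_n=\langle h,j(x_n-p)\rangle$. Then

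$$v_n=\langle f(x_n)-f(p),j(x_n-p)\rangle+b_n-a_n\leqslant b_n-\kappa a_n.$$

Since $\gamma_i\geqslant0$, inequality (3.3) gives

$$\kappa a_n+\kappa M_n[a_i]\leqslant2M_n[b_i]+o(1).\tag{3.5}$$

For $0<t<1$, the point $p+th$ lies in $C$. By (2.1) and (3.5),

$$
\begin{aligned}
M_n[\|x_i-p-th\|^2]&\leqslant M_n[a_i]-2tM_n[b_i]+2K^2t^2\|h\|^2\\
&\leqslant(1-\kappa t)M_n[a_i]+2K^2t^2\|h\|^2+o(1).
\end{aligned}
$$

Hence

$$\varphi(p)\leqslant\varphi(p+th)\leqslant(1-\kappa t)\varphi(p)+2K^2t^2\|h\|^2.$$

Thus $\kappa\varphi(p)\leqslant2K^2t\|h\|^2$. Letting $t\to0$ gives $\varphi(p)=0$, that is, $M_n[a_i]\to0$. By the Cauchy–Schwarz inequality, $M_n[b_i]^2\leqslant\|h\|^2M_n[a_i]\to0$. Now (3.5) shows that $a_n\to0$. Therefore $x_n\to\bar x:=p$.

**Step 5. Identification of the limit.** Return to (3.3) with an arbitrary $q\in\Omega$. Both $a_n$ and $M_n[a_i]$ tend to $\|\bar x-q\|^2$, while $M_n[v_i]\to\langle f(\bar x)-\bar x,j(\bar x-q)\rangle$. So

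$$\langle f(\bar x)-\bar x,j(\bar x-q)\rangle\geqslant0,\qquad q\in\Omega.\tag{3.6}$$

It remains to express (3.6) through a retraction, by the classical argument (cf. [3]). Given $u\in E$, apply what has been proved so far with $C=E$, $A=B=0$, $f\equiv u$, and the mapping $V$ of Lemma 3.1(iii) in place of $S$. This gives a point $w\in\Omega$ such that

$$\langle u-w,j(w-q)\rangle\geqslant0,\qquad q\in\Omega.\tag{3.7}$$

If $w,w'\in\Omega$ satisfy (3.7) for $u,u'$ respectively, then adding the two inequalities, with $q=w'$ and $q=w$, gives

$$\|w-w'\|^2\leqslant\langle u-u',j(w-w')\rangle.$$

Hence (3.7) has exactly one solution $w=:Q_\Omega u$ in $\Omega$, and $Q_\Omega$ is nonexpansive. It fixes $\Omega$, because $w=u$ solves (3.7) when $u\in\Omega$. It is sunny, because (3.7) is preserved when $u$ is replaced by $w+t(u-w)$ with $t\geqslant0$. By (3.6), $\bar x=Q_\Omega f(\bar x)$.

Finally, let $Q$ be any sunny nonexpansive retraction onto $\Omega$, and put $w=Qu$. For $q\in\Omega$ and $0<t<1$,

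$$\|w-q\|=\|Q(w+t(u-w))-Qq\|\leqslant\|w-q+t(u-w)\|.$$

Squaring, using (2.1) and letting $t\to0$ gives (3.7). So $Qu=Q_\Omega u$. $\square$

In $L_p$ with $2\leqslant p<\infty$, inequality (2.1) holds with $2K^2=p-1$ [21]. This gives the following result, which contains [15, Theorem 3.3].

**Corollary 3.3.** *Let $E=L_p$ with $2\leqslant p<\infty$. Under the hypotheses of Theorem 3.2, with the interval $(0,\alpha/K^2)$ taken to be $(0,2\alpha/(p-1))$, the sequence (1.1) converges strongly to a point $\bar x=Q_\Omega f(\bar x)\in\Omega$.*

## 4. Some applications

We recover the two applications given in [15]. Let $E=H$ be a Hilbert space. Then $K^2=1/2$, the m-accretive operators are the maximal monotone ones, and (3.7) says that $Q_\Omega$ is the metric projection $P_\Omega$. Let $S$ and $f$ be as in Theorem 3.2, and assume (a), (b) and (d).

### 4.1. Variational inequalities

Let $B:C\to H$ be $\alpha$-inverse strongly monotone, and let $A$ be the normal cone operator of $C$. Then $J_s=P_C$, and the zeros of $A+B$ form the set

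$$VI(C,B)=\{x\in C:\langle Bx,y-x\rangle\geqslant0\ \text{ for all }y\in C\}.$$

Suppose that $\Omega=\operatorname{Fix}(S)\cap VI(C,B)\neq\emptyset$, and that $r_n$ and $r=\lim r_n$ lie in $(0,2\alpha)$. By Theorem 3.2, the sequence (1.1) with $J_{r_n}=P_C$ converges strongly to $\bar x=P_\Omega f(\bar x)$.

### 4.2. Equilibrium problems

Let $F:C\times C\to\mathbb R$ be convex and lower semicontinuous in its second variable. Suppose that, for all $x,y,z\in C$,

$$F(x,x)=0,\qquad F(x,y)+F(y,x)\leqslant0,\qquad\limsup_{t\downarrow0}F(tz+(1-t)x,y)\leqslant F(x,y).$$

By [19], the operator

$$A_Fx=\{z\in H:F(x,y)\geqslant\langle y-x,z\rangle\ \text{ for all }y\in C\},\qquad x\in C,$$

is maximal monotone. Its zero set is $EP(F)=\{x\in C:F(x,y)\geqslant0\text{ for all }y\in C\}$.

Suppose that $\Omega=\operatorname{Fix}(S)\cap EP(F)\neq\emptyset$ and $0<r_n\to r\in(0,\infty)$. Take $A=A_F$ and $B=0$, for which $\alpha$ may be chosen as large as we wish. By Theorem 3.2, the sequence (1.1) converges strongly to $\bar x=P_\Omega f(\bar x)$.

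## 5. Conclusions and remarks

1. Theorem 3.2 contains [15, Theorem 3.2] and omits its hypothesis of weak sequential continuity of $j$. The uniqueness argument in Step 5 also applies to retractions defined only on $C$, so the description of $\bar x$ is the same for either domain.
2. The proof uses (a) and (b) only through $\alpha_n/\beta_n\to0$ and $\sum\alpha_n(1-\beta_n)=\infty$. The theorem therefore holds under these two weaker conditions, together with (c) and (d).
3. The residual estimate (3.4), the convergence, and the variational inequality (3.6) all come from the single inequality (3.3). The differences $\|x_{n+1}-x_n\|$ are never estimated, and no case distinction on the monotonicity of $\|x_n-q\|$ is made.
4. The proof uses both uniform convexity and 2-uniform smoothness. We make no claim for the wider class of spaces treated in [2].

## References

[1] K. Aoyama, H. Iiduka, W. Takahashi, *Weak convergence of an iterative sequence for accretive operators in Banach spaces*, Fixed Point Theory Appl., **2006** (2006), 13 pages.

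[2] K. Aoyama, M. Toyoda, *Approximation of common fixed points of strongly nonexpansive sequences in a Banach space*, arXiv:1804.10757 (2018).

[3] R. E. Bruck, *Nonexpansive projections on subsets of Banach spaces*, Pacific J. Math., **47** (1973), 341–355.

[4] R. E. Bruck, S. Reich, *Nonexpansive projections and resolvents of accretive operators in Banach spaces*, Houston J. Math., **3** (1977), 459–470.

[5] R. E. Bruck, S. Reich, *Accretive operators, Banach limits, and dual ergodic theorems*, Bull. Acad. Polon. Sci. Sér. Sci. Math., **29** (1981), 585–589.

[6] S. Y. Cho, X. Qin, L. Wang, *Strong convergence of a splitting algorithm for treating monotone operators*, Fixed Point Theory Appl., **2014** (2014), 15 pages.

[7] M. Edelstein, *The construction of an asymptotic center with a fixed-point property*, Bull. Amer. Math. Soc., **78** (1972), 206–208.

[8] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, *Forward-backward splitting methods for accretive operators in Banach spaces*, Abstr. Appl. Anal., **2012** (2012), Article ID 109236.

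[9] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), 899–912.

[10] B. Martinet, *Régularisation d'inéquations variationnelles par approximations successives*, Rev. Française Informat. Recherche Opérationnelle, **4** (1970), 154–159.

[11] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

[12] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl., **75** (1980), 287–292.

[13] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., **14** (1976), 877–898.

[14] S. Saejung, *Halpern's iteration in Banach spaces*, Nonlinear Anal., **73** (2010), 3431–3439.

[15] K. Sitthithakerngkiet, K. Promluang, P. Thounthong, P. Kumam, *Proximal forward-backward splitting method for zeros of sum accretive operators for a fixed point set and inverse problems*, (2017).

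[16] T. Suzuki, *Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals*, J. Math. Anal. Appl., **305** (2005), 227–239.

[17] T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc., **135** (2007), 99–106.

[18] T. Suzuki, *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl., **325** (2007), 342–352.

[19] S. Takahashi, W. Takahashi, M. Toyoda, *Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces*, J. Optim. Theory Appl., **147** (2010), 27–41.

[20] W. Takahashi, Y. Ueda, *On Reich's strong convergence theorems for resolvents of accretive operators*, J. Math. Anal. Appl., **104** (1984), 546–553.

[21] H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal., **16** (1991), 1127–1138.

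[22] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.
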